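# Mixture of Experts Optimization Can Guarantee Policy Improvement Exactly on Acyclic Hypergraphs and Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored-value planners for multiagent POMDPs choose joint actions by mixture of experts optimization. Each component of a coordination hypergraph averages the team payoff over the samples that share a local action, and a weighted sum of these averages is maximized. We ask when the chosen action is guaranteed to be at least as good as the policy that drew the samples. For exactly factored payoffs we give a complete answer, allowing arbitrary positive weights and arbitrarily correlated sampling. Optimality can be guaranteed exactly when the components are disjoint. A positive fraction of the available improvement can be guaranteed exactly when the hypergraph is acyclic. Doing no harm can be guaranteed exactly when every connected part is acyclic or a ring. On trees we determine the best fraction within a factor of two, using explicit weights. On dense graphs, independent sampling with any weights can lose almost the entire payoff range.

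## 1 Introduction

Factored-value POMCP (FV-POMCP; Amato and Oliehoek, 2015) makes Monte Carlo tree search practical for large teams by storing statistics for local actions only. Its selection rule, *mixture of experts optimization*, needs no local rewards and no regression. The rule has since been used in deep multiagent learning (Castellini et al., 2019) and in planners for up to 64 agents (Galesloot et al., 2024).

Its known guarantees are narrow. Under an independence condition on the sampling policy, Amato and Oliehoek show that the rule is optimal if components do not overlap. They also show that it is nearly optimal if the shared agents have little effect on the payoff components. Neither result covers shared agents whose choices matter a great deal.

We study a more basic requirement. A greedy step with respect to the true Q-function never does worse than the current policy, and rollout planning and policy iteration both rest on this fact. *Does a greedy step with respect to the mixture of experts have the same property?*

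In general it does not, even with infinitely many samples and an exactly correct factorization. A designer might respond by changing the weights of the experts or by correlating the exploration of the agents. We determine the hypergraphs on which some combination of the two succeeds. Among connected graphs, these are the trees and the cycles. Attaching a single leaf to a triangle already defeats every choice. The two benchmark factorizations of Amato and Oliehoek are among the cases that work, even with equal weights.

## 2 Background

We begin with coordination graphs and the large-sample form of the selection rule.

### 2.1 Coordination Graphs

Let $I$ be a set of $n$ agents. Agent $i$ has a finite action set $A_i$ of size $q_i\ge2$. For $S\subseteq I$, write $a_S\in A_S$ for the restriction of a joint action $a$.

A *coordination hypergraph* $E$ is a set of $m$ nonempty subsets of $I$, called *components*, that together cover $I$. It is a *graph* if all components are pairs. A *face* is a nonempty subset of a component. We call the maximal connected subhypergraphs *parts*. The factored payoffs form the space
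$$V=\Big\{Q:\ Q(a)=\sum_{e\in E}Q_e(a_e)\Big\}.$$

Two agents are *adjacent* if they form a face. By a theorem of Beeri et al. (1983), the following conditions are equivalent, and $E$ is called *acyclic* when they hold.

- The components have a *running intersection order* $e_1,\dots,e_m$: for each $k\ge2$, the set $e_k\cap(e_1\cup\dots\cup e_{k-1})$ lies in some $e_j$ with $j<k$.
- The adjacency graph has no chordless cycle of length at least four, and each of its cliques is a face.

### 2.2 Mixture of Experts Optimization

A *sampling policy* $\pi$ is a distribution that gives every joint action positive probability. It is a *product policy* if the agents act independently. Write $\pi f$ for the mean of $f$, and $P_Sf=\mathbf E_\pi[f\mid a_S]$.

As samples accumulate, the experts of component $e$ converge to $P_eQ$. Given weights $\alpha_e>0$, the mixture converges to
$$MQ=\sum_{e\in E}\alpha_eP_eQ .$$
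An *output* for $Q$ is a maximizer of $MQ$. This is the limit analyzed by Amato and Oliehoek.

Under a product policy, each $g\in V$ has a unique decomposition $g=\pi g+\sum_Sg_S$ over faces, where $g_S$ depends only on $a_S$ and has mean zero in each of these coordinates (Hoeffding, 1948). The operator $P_e$ keeps the terms with $S\subseteq e$ and removes the rest. Therefore
$$Mg_S=d(S)\,g_S,\qquad d(S)=\sum_{e\supseteq S}\alpha_e. \tag{1}$$

## 3 Improving on the Sampling Policy

Equation (1) shows that the mixture magnifies individual effects relative to interactions. We first show how much damage this can do, and then define the guarantee we seek.

### 3.1 Worse than Random

Take a $\Delta$-regular graph with $q$ actions per agent, uniform sampling and unit weights. Let $X_i=\mathbf 1[a_i\ne0]$, and let $Q$ count the edges $ij$ with $X_i\ne X_j$. The individual effect of agent $i$ is $-\Delta\frac{q-2}{q}X_i$ plus a constant. So (1) gives
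$$MQ=Q-(\Delta-1)\Delta\,\frac{q-2}{q}\sum_iX_i+\text{constant}.$$
Since $Q\le\Delta\sum_iX_i$, the unique output is $(0,\dots,0)$ whenever $(\Delta-2)(q-2)>2$. This action *minimizes* $Q$. On the complete graph with six agents and three actions, the output earns $0$ while random play earns $20/3$.

### 3.2 The Improvement Ratio

The *improvement ratio* of a policy and a set of weights is
$$\rho(\pi,\alpha)=\inf\ \frac{Q(x)-\pi Q}{\max Q-\pi Q},$$
where the infimum is over nonconstant $Q\in V$ and outputs $x$ for $Q$. Thus $\rho=1$ means that every output is optimal. We call $(\pi,\alpha)$ *safe* if $\rho\ge0$. Tie-breaking plays no role, since any output becomes the unique output after an arbitrarily small change of $Q$ (Lemma 1).

## 4 Choosing the Weights

We use two weighting schemes. The first applies to trees. The second applies to all acyclic hypergraphs and to one further family.

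### 4.1 Balanced Weights

Let $E$ be a tree. For an edge $ij$, let $n_{j|i}$ be the number of agents on $j$'s side when the edge is removed. Working outward from any root, choose numbers $d_i>0$ such that $d_in_{j|i}=d_jn_{i|j}$ on every edge. The *balanced weights* are
$$\alpha_{ij}=d_i\,n_{j|i}/m .$$
Since $\sum_jn_{j|i}=m$, we have $d_i=d(\{i\})$. On a path, the weight of the $k$th edge is proportional to $\binom{m-1}{k-1}$.

### 4.2 Ordered Weights

Let $E$ be acyclic, with running intersection order $e_1,\dots,e_m$. The *ordered weights* with parameter $\epsilon\in(0,1)$ are $\alpha_1=1$ and $\alpha_k=\epsilon\alpha_{k-1}^2$. They imitate the method of conditional expectations (Erdős and Selfridge, 1973) by letting early components decide first. They decay very quickly, and we use them only to prove existence.

**Definition.** $E$ is a *ring* if it can be partitioned into $k\ge3$ nonempty acyclic classes $E_s$, indexed by $s\in\mathbb Z_k$, and there are nonempty sets of agents $J_s$ such that:

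- the components containing any given agent of $J_s$ are exactly those in $E_{s-1}\cup E_s$;
- every agent outside $\bigcup_sJ_s$ occurs in only one class.

We call the sets $J_s$ *joints*. A graph is a ring exactly when it is a cycle. On a ring we use ordered weights within each class, rescaled so that each class has total weight one.

## 5 Theoretical Analysis

Our main result classifies hypergraphs by the strongest guarantee they admit. Proofs of the theorems are in Appendix A.

**Theorem 1.** *Fix any coordination hypergraph $E$ and any action sets.*

*(a) Some $(\pi,\alpha)$ has $\rho=1$ if and only if the components are pairwise disjoint.*

*(b) Some $(\pi,\alpha)$ has $\rho>0$ if and only if $E$ is acyclic.*

*(c) Some $(\pi,\alpha)$ has $\rho\ge0$ if and only if every part of $E$ is acyclic or a ring.*

*Whenever one of these conditions holds, suitable weights exist for every product policy. In (b), they exist for every policy of the form $\pi(a)\propto\prod_e\psi_e(a_e)$.*

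The sufficiency in (a) is Theorem 2 of Amato and Oliehoek. The necessity statements cover all correlated policies, for which the diagonal form (1) is unavailable. To handle them, we show that safety makes each component carry a continuous-time Markov chain on its local actions. Traces of the generators of these chains divide one unit of mass among the components containing each face. A counting argument shows that such a division is possible only on the listed hypergraphs.

The impossibility also applies to exploration that adapts continuously to the payoff, such as Boltzmann exploration at a fixed temperature.

**Proposition 1.** *Suppose that $E$ violates the condition in (c). Let $(\pi^Q,\alpha^Q)$ be a sampling policy and positive weights that depend on $Q$, continuously at $Q=0$. Then some $Q\in V$ has a unique output $x$, and $Q(x)<\pi^QQ$.*

*Proof.* By Theorem 1 and Lemma 1, there are such $Q$ and $x$ for the fixed pair $(\pi^0,\alpha^0)$. Uniqueness and the loss are expressed by finitely many strict inequalities, which are homogeneous in $Q$ and continuous in $(\pi,\alpha)$. They therefore hold for $sQ$ and $(\pi^{sQ},\alpha^{sQ})$ when $s>0$ is small. ∎

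For graphs we can evaluate any given weights. Put $d_i=d(\{i\})$, and define the *curvature* of the edge $e=ij$ by
$$\kappa_e=\frac{\alpha_e}{d_i}+\frac{\alpha_e}{d_j}-1,\qquad\text{so that}\qquad\sum_e\kappa_e=n-m. \tag{2}$$

**Theorem 2.** *Let $E$ be a connected graph and $\pi$ a product policy. Let $p_i$ be the smallest probability of an action of agent $i$.*

*(a) The pair $(\pi,\alpha)$ is safe if and only if $\kappa_e\ge0$ for every edge.*

*(b) If $E$ is a tree and all $\kappa_e\ge0$, then*
$$\rho(\pi,\alpha)=\min_{e\in E}\ \frac{\kappa_e}{\kappa_e+\max_{i\in e}\,(1-\alpha_e/d_i)/p_i}.$$

*(c) If $\kappa_{ij}<0$, then some $Q\in V$ with values in $[0,1]$ has a unique output $x$, and*
$$Q(x)\le\pi Q-(1-p_i)(1-p_j)\,|\kappa_{ij}|.$$

With equal weights, (a) requires each edge either to end in a leaf or to join two agents of degree two. So equal weights are safe exactly on paths, cycles and stars.

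If $m>n$, then (2) gives an edge with $\kappa_e\le n/m-1$. With $q$ actions per agent, every product policy and every choice of weights therefore loses at least
$$(1-1/q)^2\,(1-n/m)$$
on some payoff in $[0,1]$. This loss tends to the whole payoff range as the number of actions and the average degree grow.

On a tree, the $m$ edges share a total curvature of one. This limits the guaranteed improvement, and correlated sampling does not remove the limit.

**Theorem 3.** *Let $E$ be a tree with $m$ edges and $q$ actions per agent. Uniform sampling with balanced weights has*
$$\rho=\frac1{1+q(m-1)}.$$
*Every sampling policy, with any weights, has*
$$\rho\le\frac2{2+q(m-1)}.$$

These limits concern the mixture rule, since the experts themselves may contain enough information. On a graph with product sampling, for example, the signed combination $\sum_eP_eQ-\sum_i(\deg i-1)P_{\{i\}}Q$ equals $Q$ up to a constant.

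## 6 Benchmark Problems

We now apply the analysis to the factorizations on which FV-POMCP was tested. Its firefighting problem uses a path. Its sensor network uses a *sunflower*, in which any two components intersect in the same set $C$. Both admit a guarantee that tolerates estimation error and inexact factorization.

**Proposition 2.** *Let $E$ be a path or a sunflower, with unit weights and a product policy. Let $Q$ be within $\eta$ of $V$ in the maximum norm. Let $x$ maximize a sum of local estimates, each uniformly within $\xi$ of the corresponding $P_eQ$. Then*
$$Q(x)\ge\pi Q-\gamma,\qquad\gamma=2\eta+2m(\eta+\xi).$$

The proof is in Appendix A.4.

**MPOMDPs.** Consider a rollout policy $\pi$ for a multiagent POMDP with horizon $H$. Suppose the hypotheses of Proposition 2 hold at every joint history $h$, for $\pi(\cdot\mid h)$ and $Q^\pi(h,\cdot)$. Let $\mu$ play the resulting actions. By the performance difference identity (Kakade and Langford, 2002), the value of $\mu$ minus that of $\pi$ is
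$$\mathbf E_\mu\sum_{t=0}^{H-1}\Big[Q^\pi(h_t,\mu(h_t))-\mathbf E_{a\sim\pi(\cdot\mid h_t)}Q^\pi(h_t,a)\Big]\ \ge\ -H\gamma .$$

**The choice of weights.** On a path with at least four agents, equal weights give the interior edges zero curvature. Their improvement ratio is therefore exactly zero. Binomial weights give a positive ratio using the same statistics and the same variable elimination procedure.

## 7 Related Work

The closest work is the analysis of Amato and Oliehoek (2015), described in the introduction. Castellini et al. (2019) compare the mixture of experts with jointly fitted factorizations experimentally. Their factorizations include the complete graph on six agents that appears in Section 3.1. Galesloot et al. (2024) combine equally weighted experts with weighted particle filters. Wang et al. (2021) show that under product sampling, linear value decomposition has the same greedy actions as single-agent experts, and that iterating it can diverge. We know of no earlier characterization of policy improvement for overlapping experts.

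Acyclicity is known to characterize several local-to-global properties (Vorob'ev, 1962; Beeri et al., 1983). Reducing a cyclic hypergraph to a chordless cycle or a minimal uncovered clique, as we do, is a standard device in that area (see Atserias and Kolaitis, 2020). Theorem 1(b) adds a new characterization of acyclicity. The link between maximum principles and Markov generators is also classical (Ethier and Kurtz, 1986).

On graphs of girth at least six, $2\kappa_e$ is the weighted Ricci curvature of Lin, Lu and Yau (2011), as computed by Münch and Wojciechowski (2019). Identity (2) is then the Gauss–Bonnet formula of Bai et al. (2020). Lin and Liu (2026) determine when weights of constant curvature exist, and our balanced weights are such weights on a tree. Xia (2026) studies how unequal the weights must be to make the curvature nonnegative. Our contribution on this side is to show that the same quantity governs action selection at every girth, and to extend the counting to hypergraphs and correlated policies.

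## 8 Conclusions

Whether mixture of experts optimization can be made a policy improvement step depends only on the coordination hypergraph. It can be made optimal on disjoint components, strictly improving on acyclic hypergraphs, and harmless when rings are also allowed. On every other hypergraph, each choice of weights and sampling policy is harmful for some exactly factored payoff.

Like the original analysis, ours concerns averages under a sampling policy. It does not describe the trajectory of UCB exploration, which need not meet the hypotheses of Proposition 1. We also leave open the best improvement ratio on acyclic hypergraphs beyond trees.

## Appendix A: Analysis of the Improvement Ratio

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$, in which each $P_S$ is an orthogonal projection. For $z\in A_e$, let $\mathbf 1_z$ be the indicator of $a_e=z$. We write small sets without braces.

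### A.1 Inverting the Mixture

**Lemma 1.** *$M$ is invertible on $V$. Put $Gg=M^{-1}(g-\pi g)$. Then $\langle g,Gg\rangle>0$ for nonconstant $g\in V$, and*
$$\rho=\inf\Big\{\frac{Gg(x)}{\max Gg}:\ g\in V\text{ nonconstant},\ x\text{ maximizes }g\Big\}. \tag{3}$$
*Any output for $Q\in V$ is the unique output for payoffs in $V$ arbitrarily close to $Q$.*

*Proof.* We have $\langle f,Mf\rangle=\sum_e\alpha_e\|P_ef\|^2$. If this vanishes, then $f$ is orthogonal to all of $V$. So $M$ is positive definite on $V$.

Since $\pi(Mf)=(\sum_e\alpha_e)\,\pi f$, the payoffs $Q=Gg$ are exactly the mean-zero elements of $V$. The outputs for $Gg$ are the maximizers of $g$, which gives (3). Also $\langle g,Q\rangle=\langle MQ,Q\rangle>0$ when $g$ is nonconstant.

For the last claim, let $x$ be an output and add a small positive multiple of $G\sum_i\mathbf 1[a_i=x_i]$ to $Q$. ∎

For a product policy and $R\subseteq I$, put $D_Rg=g-P_{I\setminus R}\,g$. By (1),
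$$Gg=\sum_S\frac{g_S}{d(S)},\qquad D_Rg(x)=\sum_{S\cap R\ne\emptyset}g_S(x)=\mathbf E_{y\sim\pi}\big[g(x)-g(y_R,x_{I\setminus R})\big]. \tag{4}$$
In particular, $D_Rg(x)\ge0$ when $x$ maximizes $g$.

### A.2 Necessary Conditions

In this subsection $(\pi,\alpha)$ is any safe pair, with $\pi$ possibly correlated. Define
$$T_e=\alpha_eP_eG,\qquad r_e(u,z)=-(T_e\mathbf 1_z)(u)\quad\text{for distinct }u,z\in A_e .$$
Every joint action $x$ with $x_e=u$ maximizes $-\mathbf 1_z$. Applying (3) to these actions and averaging gives
$$r_e(u,z)\ \ge\ \rho\,\alpha_e\max G(-\mathbf 1_z)\ \ge\ 0. \tag{5}$$
The maximum here is positive, so all $r_e(u,z)$ are positive if $\rho>0$. Since $T_e$ annihilates constants, every function $f$ of $a_e$ satisfies
$$T_ef(u)=\sum_{z\ne u}r_e(u,z)\,\big(f(u)-f(z)\big). \tag{6}$$
Thus $-T_e$ acts on such functions as a Markov generator with rates $r_e$.

We now take traces in a basis that does not depend on $\pi$. Let $(\cdot,\cdot)$ be the inner product of the *uniform* distribution. For each agent, choose an orthonormal basis of the functions on $A_i$ that sum to zero. For a face $S$, let $\mathcal B_S$ consist of the products of one basis function for each $i\in S$. For $e\supseteq S$, define the *share*
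$$t_e(S)=\frac1{|\mathcal B_S|}\sum_{f\in\mathcal B_S}(f,T_ef).$$
For distinct $i,j\in e$, put $c_e(ij)=t_e(i)+t_e(j)-t_e(ij)$.

**Lemma 2.** *The shares are nonnegative and have the following properties.*

1. *$\sum_{e\supseteq S}t_e(S)=1$ for every face $S$.*
2. *$t_e(S\cup S')\le t_e(S)+t_e(S')$ for disjoint nonempty $S,S'\subseteq e$. In particular $c_e(ij)\ge0$. If $\rho>0$, then $c_e(ij)>0$.*
3. *$t_e(i)>0$ for every $i\in e$.*
4. *If $c_e(ij)=0$ and $w\in e\setminus\{i,j\}$, then $t_e(w)=t_e(wi)+t_e(wj)-t_e(wij)$.*

*Proof.* Let $f\in\mathcal B_S$. Since $\sum_eT_ef=f-\pi f$, we have $\sum_e(f,T_ef)=1$. If $S\not\subseteq e$, then $T_ef$ does not depend on some agent of $S$, so $(f,T_ef)=0$. This proves property 1.

Let $\sigma_i(u,z)$ equal $1$ if $u_i=z_i$ and $-1/(q_i-1)$ otherwise, and put $\sigma_S=\prod_{i\in S}\sigma_i\in[-1,1]$. For a single agent, orthonormality gives $\sum_ff(u_i)f(z_i)=q_i\mathbf 1[u_i=z_i]-1$. Hence the average of $f(u)f(z)$ over $\mathcal B_S$ is $\sigma_S(u,z)$. By (6),
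$$t_e(S)=\frac1{|A_e|}\sum_{u\ne z}r_e(u,z)\,\big(1-\sigma_S(u,z)\big)\ \ge0. \tag{7}$$

Property 2 follows from (5), (7) and the identity
$$(1-\sigma_S)+(1-\sigma_{S'})-(1-\sigma_S\sigma_{S'})=(1-\sigma_S)(1-\sigma_{S'}).$$

If $t_e(i)=0$, then $r_e(u,z)=0$ whenever $u_i\ne z_i$. By (6), $T_ef=0$ for every function $f$ of $a_i$. For nonconstant such $f$, this contradicts $\langle f,T_ef\rangle=\alpha_e\langle f,Gf\rangle>0$. This proves property 3.

If $c_e(ij)=0$, then $(1-\sigma_i)(1-\sigma_j)=0$ wherever $r_e>0$. By (7), the right side of property 4 minus its left side is $|A_e|^{-1}\sum r_e\,\sigma_w(1-\sigma_i)(1-\sigma_j)=0$. ∎

An *obstruction* is a chordless cycle of length at least four, or a minimal clique that is not a face. A hypergraph is acyclic exactly when it has no obstruction. A *hole* is a set of $k\ge3$ agents $v_s$, indexed by $s\in\mathbb Z_k$, whose only subsets that are faces are the singletons and the pairs $v_sv_{s+1}$, all of which are faces.

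**Lemma 3.** *Every obstruction is a hole. If a component $e$ meets a hole $W$, then $e\cap W$ is a consecutive pair and $c_e(e\cap W)=0$.*

*Proof.* Chordless cycles of length at least four are holes, as are minimal non-face cliques of size three. Let $K$ be a minimal non-face clique of size $k\ge3$. Sum the inequality
$$t_e(F)\le t_e(F\setminus i)+t_e(i)$$
over all triples $(F,i,e)$ with $F\subset K$, $|F|=k-1$, $i\in F$ and $e\supseteq F$.

By property 1, the left sides sum to $k(k-1)$. In each triple $F=e\cap K$, so each of the pairs $(e,F\setminus i)$ and $(e,i)$ determines the triple. The right sides therefore sum to at most $\binom k2+k$. This forces $k\le3$.

Now let $W$ be a hole. It contains equally many singleton faces and pair faces, and every component meets it in at most two agents. Subtracting property 1 for the pairs from property 1 for the singletons gives
$$0=\sum_{|e\cap W|=1}t_e(e\cap W)+\sum_{|e\cap W|=2}c_e(e\cap W).$$
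By properties 2 and 3, the first sum is empty and every term of the second is zero. ∎

**Lemma 4.** *A part of $E$ that contains a hole is a ring.*

*Proof.* We work within this part. Let $W=\{v_1,\dots,v_k\}$ be a hole, and let $E_s$ be the set of components containing $v_sv_{s+1}$. These classes are nonempty. By Lemma 3, they partition the components that meet $W$.

*Step 1: every component meets $W$.* Let $w\notin W$ lie in a component that meets $W$. Let $L\subseteq\mathbb Z_k$ be the set of $s$ for which $w$ occurs in $E_s$. Then $wv_sv_{s+1}$ is a face exactly when $s\in L$, and $wv_s$ is a face exactly when $s\in L\cup(L+1)$. Sum property 4 over the components that contain $w$ and meet $W$. By property 1,
$$\sum_{e\ni w,\ e\cap W\ne\emptyset}t_e(w)=|L\cup(L+1)|-|L| .$$
The left side lies in $(0,1]$ and the right side is an integer, so both equal one.

From the right side, $L$ is a single proper interval of $\mathbb Z_k$. From the left side and properties 1 and 3, every component containing $w$ meets $W$. Hence any component that intersects a component meeting $W$ also meets $W$. By connectedness, all components meet $W$.

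*Step 2: shared agents form joints.* Suppose that $|L|=\ell\ge2$. Relabel so that $L=\{1,\dots,\ell\}$, where $\ell\le k-1$. Consider
$$W'=\{w,v_{\ell+1},\dots,v_k,v_1\}.$$
A component containing $w$ lies in one of $E_1,\dots,E_\ell$. It meets $W'$ in $wv_1$ if it lies in $E_1$, in $wv_{\ell+1}$ if it lies in $E_\ell$, and in $w$ alone otherwise. The faces in $W'$ that avoid $w$ are inherited from $W$. So $W'$ is a hole.

By Lemma 3, no component meets $W'$ in a single agent. If $\ell\ge3$, a component of $E_2$ containing $w$ would do so. Hence $\ell=2$. A component of $E_1\cup E_2$ that omits $w$ would also do so. Hence the components containing $w$ are exactly those in $E_1\cup E_2$.

Let $J_s$ be the set of agents that occur in both $E_{s-1}$ and $E_s$. It contains $v_s$, and we have verified both conditions on the joints.

*Step 3: each class is acyclic.* Suppose that $K$ is an obstruction of $E_s$. An agent of $J_s\cup J_{s+1}$ lies in every component of $E_s$. It therefore belongs to no chordless cycle of length at least four and to no minimal non-face clique of $E_s$.

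So the agents of $K$ occur only in $E_s$, and $K$ is also an obstruction of $E$. By Lemma 3 it is a hole. Step 1, applied to $K$, shows that every component of the part meets $K$. This is false for the components in the other classes. ∎

### A.3 Sufficient Conditions

Let $p_*=\min_a\pi(a)$. Note that $\|f\|_\infty\le\|f\|/\sqrt{p_*}$ for every $f$.

**Lemma 5.** *Let $E$ be acyclic, let $\pi(a)\propto\prod_e\psi_e(a_e)$, and let $0<\delta<1$. Use ordered weights with $\epsilon=\delta p_*/m$. Whenever $x$ maximizes $g\in V$,*
$$Gg(x)\ge(1-\delta)\,\big(g(x)-\pi g\big).$$
*This remains true when the weights are rescaled to sum to one. Moreover, $\rho>0$.*

*Proof.* Put $U_k=e_1\cup\dots\cup e_k$, $U_0=\emptyset$ and $S_k=e_k\cap U_{k-1}$. Summing out agents in reverse order shows that the marginal of $\pi$ on $U_k$ factorizes over $e_1,\dots,e_k$. Hence $a_{e_k}$ and $a_{U_{k-1}}$ are conditionally independent given $a_{S_k}$.

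It follows that the range of the orthogonal projection $\Pi_k=P_{e_k}-P_{S_k}$ is orthogonal to all functions of $a_{U_{k-1}}$. By the running intersection property and induction, the constants and the ranges of $\Pi_1,\dots,\Pi_k$ span the payoffs that factor over $e_1,\dots,e_k$. On the mean-zero subspace $V_0$ of $V$, the $\Pi_k$ are therefore mutually orthogonal, and
$$\sum_{j\ge k}\Pi_j=\mathrm{Id}-P_{U_{k-1}}.$$

On $V_0$, write $M=M_0+N$, where $M_0=\sum_k\alpha_k\Pi_k$ and $N=\sum_{k\ge2}\alpha_kP_{S_k}$. For positive semidefinite $X$ we have $0\preceq\mathrm{Id}-(\mathrm{Id}+X)^{-1}\preceq X$. Taking $X=M_0^{-1/2}NM_0^{-1/2}$ gives
$$0\preceq M_0^{-1}-M^{-1}\preceq M_0^{-1}NM_0^{-1}.$$
The range of $P_{S_k}$ on $V_0$ lies in the sum of the ranges of $\Pi_1,\dots,\Pi_{k-1}$. Since the weights decrease, $\|M_0^{-1}P_{S_k}\|\le1/\alpha_{k-1}$. Thus
$$\|M_0^{-1}-M^{-1}\|\le\sum_{k\ge2}\frac{\alpha_k}{\alpha_{k-1}^2}\le\delta p_* . \tag{8}$$

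We may assume $\pi g=0$. With the convention $1/\alpha_0=0$,
$$M_0^{-1}g(x)=\sum_k\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)\big(g(x)-P_{U_{k-1}}g(x)\big)\ \ge\ g(x),$$
because all terms are nonnegative and the first equals $g(x)$.

The function $g(x)-g$ is nonnegative with mean $g(x)$, so it is at most $g(x)/p_*$ everywhere. Hence $\|g\|^2\le\|g(x)-g\|^2\le g(x)^2/p_*$. By (8),
$$|M_0^{-1}g(x)-Gg(x)|\le\delta p_*\|g\|/\sqrt{p_*}\le\delta g(x),$$
which proves the inequality.

Rescaling the weights to sum to one multiplies $G$ by $\sum_k\alpha_k\ge1$, so the inequality survives. Finally, $\max Gg\le\|G\|\,g(x)/p_*$, and (3) gives $\rho\ge(1-\delta)p_*/\|G\|>0$. ∎

**Lemma 6.** *On a ring, every product policy admits safe weights.*

*Proof.* Apply Lemma 5 to each class $E_s$, with its marginal policy and $\delta=p_*/2$. Rescale each class to total weight one. Let $B_s$ be the set of agents that occur only in $E_s$, and let $\mathcal F_s$ be the set of faces meeting $B_s$. The families $\mathcal F_s$ are disjoint.

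Let $x$ maximize $g\in V$. The function $h(a)=g(a_{B_s},x_{I\setminus B_s})$ factors over $E_s$ and is maximized at $x$. For $S\in\mathcal F_s$, the term $g_S$ contributes to the term of $h$ indexed by $S\cap B_s$. Also $d(S)=d(S\cap B_s)$, since every component of $E_s$ contains both of its joints. Lemma 5 applied to $h$ therefore gives
$$\sum_{S\in\mathcal F_s}\frac{g_S(x)}{d(S)}\ \ge\ (1-\delta)\sum_{S\in\mathcal F_s}g_S(x)=(1-\delta)D_{B_s}g(x). \tag{9}$$

Put $R_s=B_{s-1}\cup J_s\cup B_s$. There are three kinds of faces.

- A face inside one joint has $d(S)=2$ and meets exactly one of the sets $R_s$.
- A face that meets two joints and no $B_s$ has $d(S)=1$ and meets exactly two of them.
- A face in some $\mathcal F_s$ meets exactly two of them.

By (4) and (9),
$$Gg(x)\ \ge\ \frac12\sum_sD_{R_s}g(x)-\delta\sum_sD_{B_s}g(x).$$
In the expectation (4) for $D_{R_s}g(x)$, the integrand is nonnegative. Restricting to the event that $y$ agrees with $x$ on $R_s\setminus B_s$ gives $D_{R_s}g(x)\ge p_*D_{B_s}g(x)$. Hence $Gg(x)\ge0$. ∎

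### A.4 Proofs of the Main Results

**Theorem 1 (restated).** *The ratios $\rho=1$, $\rho>0$ and $\rho\ge0$ are attainable exactly for disjoint components, for acyclic hypergraphs, and for hypergraphs whose parts are acyclic or rings, respectively. Every product policy suffices, and for $\rho>0$ so does every policy that factorizes over $E$.*

*Proof.* (a) For disjoint components, a product policy and unit weights, (1) shows that $MQ-Q$ is constant. So $\rho=1$.

Conversely, let $\rho=1$ and $z\in A_e$. Applying (3) to $\mathbf 1_z$ and $-\mathbf 1_z$ shows that $G\mathbf 1_z$ is maximal wherever $a_e=z$ and minimal elsewhere. So $G\mathbf 1_z$ equals $\lambda_z\mathbf 1_z$ plus a constant. Since $\sum_zG\mathbf 1_z=0$, the $\lambda_z$ have a common value $\lambda_e$. Hence $t_e(S)=\alpha_e\lambda_e$ for all nonempty $S\subseteq e$.

If $e$ is maximal under inclusion, property 1 gives $t_e(e)=1$, so $t_e(i)=1$ for every $i\in e$. By properties 1 and 3, no other component meets $e$. Every component lies in a maximal one, so the components are pairwise disjoint.

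(b) Sufficiency is Lemma 5, which includes product policies. If $\rho>0$, then every $c_e(ij)$ is positive by property 2. By Lemma 3 there is no obstruction, so $E$ is acyclic.

(c) Necessity follows from Lemmas 3 and 4. For sufficiency, weight each part by Lemma 5 or Lemma 6. Every $g\in V$ is a sum of functions on the separate parts, and a maximizer of $g$ maximizes each of them. By (4), $G$ acts on each separately. Thus $Gg(x)\ge0$. ∎

**Theorem 2 (restated).** *On a connected graph with product sampling, (a) safety is equivalent to nonnegative curvature; (b) on a safe tree, $\rho=\min_e\kappa_e/\big(\kappa_e+\max_{i\in e}(1-\alpha_e/d_i)/p_i\big)$; and (c) an edge with $\kappa_{ij}<0$ causes a loss of at least $(1-p_i)(1-p_j)|\kappa_{ij}|$ on some payoff in $[0,1]$ with a unique output.*

*Proof.* Fix $e=ij$, and put $\beta_i=\alpha_e/d_i$ and $\beta_j=\alpha_e/d_j$. Let $X$ and $Y$ be indicators of nonempty proper subsets of $A_i$ and $A_j$, with means $p$ and $p'$. Take $g=-XY$, which is maximized wherever $XY=0$. By (4),
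$$\begin{aligned}\alpha_eGg&=-(X-p)(Y-p')-\beta_ip'(X-p)-\beta_jp(Y-p')\\&=\kappa_e\,pp'+bX+b'Y-XY,\end{aligned} \tag{10}$$
where $b=(1-\beta_i)p'$ and $b'=(1-\beta_j)p$ lie in $[0,1)$.

(c) Choose $x$ so that $x_i$ and $x_j$ are least likely actions. Take $X=\mathbf 1[a_i\ne x_i]$ and $Y=\mathbf 1[a_j\ne x_j]$. The payoff (10) has mean zero and has $x$ as an output, with value $\kappa_e(1-p_i)(1-p_j)$.

Since $\kappa_e<0$, both $b$ and $b'$ are positive. The range of (10) therefore has length $\max\{b,b',1-b,1-b'\}<1$. Multiply the payoff by a factor slightly above one, perturb it by Lemma 1 to make $x$ the unique output, and translate it into $[0,1]$.

(b) Let $\rho_0\ge0$ be the claimed value. Take $XY=\mathbf 1_z$ with $z\in A_e$. Among maximizers of $-\mathbf 1_z$, the smallest value of (10) is $\kappa_epp'$. The maximum of (10) is $\kappa_epp'+\max(b,b')$. Their ratio is
$$\frac{\kappa_e}{\kappa_e+\max\{(1-\beta_i)/p,\ (1-\beta_j)/p'\}},$$
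and its minimum over $e$ and $z$ is $\rho_0$. Hence $\rho\le\rho_0$. Also, the inequality $Gg(x)\ge\rho_0\max Gg$ holds for every $g=-\mathbf 1_z$ with $z\ne x_e$.

For fixed $x$, this inequality is preserved under nonnegative combinations and under adding constants. It remains to show that these operations generate every $g\in V$ that is maximized at $x$.

Write $g(x)-g=\sum_eh_e$. Take a leaf $j$ with neighbor $i$. Subtract $\min_{a_j}h_{ij}(a_i,a_j)$ from $h_{ij}$ and add it to another edge function at $i$. Set the edge $ij$ aside, and repeat until one edge remains. The functions set aside are nonnegative. The last function is the minimum of $g(x)-g$ over the eliminated agents, so it is nonnegative too.

The sum vanishes at $x$, so $h_e(x_e)=0$ for every $e$. Thus $g=g(x)+\sum_e\sum_{z\ne x_e}h_e(z)(-\mathbf 1_z)$, as required.

(a) Necessity follows from (c). If all $\kappa_e\ge0$, then $m\le n$ by (2). The case $m=n-1$ is covered by the proof of (b).

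If $m=n$, all curvatures vanish. An edge at a leaf has positive curvature, so there are no leaves and the graph is a cycle. Along it, $\kappa_{e_k}=0$ reads $\alpha_k^2=\alpha_{k-1}\alpha_{k+1}$. Consecutive weights thus have a constant ratio, which must be one. With unit weights, (4) gives $G=\frac12\sum_iD_{\{i\}}$, so the pair is safe. ∎

**Theorem 3 (restated).** *On a tree with $q$ actions per agent, uniform sampling with balanced weights has $\rho=1/(1+q(m-1))$, and every pair has $\rho\le2/(2+q(m-1))$.*

*Proof.* Balanced weights give $\kappa_{ij}=(n_{j|i}+n_{i|j})/m-1=1/m$. They also give $1-\alpha_{ij}/d_i\le(m-1)/m$, with equality when $j$ is a leaf. The first claim follows from Theorem 2(b).

For the second claim, we may assume $\rho>0$. By property 1, $t_e(e)=1$ for every edge and $\sum_ec_e(e)=n-m=1$. Choose an edge with $c_e(e)\le1/m$.

For $k=1,2$, let $\nu_k=q^{-2}\sum r_e(u,z)$, where the sum is over pairs that differ in exactly $k$ coordinates. With $\theta=1/(q-1)$, equation (7) gives
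$$1=(1+\theta)\nu_1+(1-\theta^2)\nu_2,\qquad c_e(e)=(1+\theta)^2\nu_2 .$$

Each $r_e(u',z)$ is at most $\alpha_e\max G(-\mathbf 1_z)$. So (5) implies $r_e(u,z)\ge\rho\,r_e(u',z)$ for all $u,u'\ne z$. Average this over $z$, over the $(q-1)^2$ actions $u$ that differ from $z$ in both coordinates, and over the $2(q-1)$ actions $u'$ that differ in one. The result is $\rho\nu_1\le2\theta\nu_2$. Therefore
$$\rho\le(1+\theta)\nu_2\big(2\theta+\rho(1-\theta)\big)=c_e(e)\,\frac{2+\rho(q-2)}q\le\frac{2+\rho(q-2)}{qm}.$$
Solving for $\rho$ gives the bound. ∎

**Proposition 2 (restated).** *On paths and sunflowers with unit weights and product sampling, factorization error $\eta$ and estimation error $\xi$ give $Q(x)\ge\pi Q-2\eta-2m(\eta+\xi)$.*

*Proof.* In both cases $G$ is a convex combination of operators $D_R$, as one checks face by face in (4). For a sunflower,
$$G=\tfrac1mD_I+\big(1-\tfrac1m\big)D_{I\setminus C}.$$
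For a path, $G=\frac12(D_R+D_{R'})$, where $R$ consists of the odd-numbered agents and both endpoints, and $R'$ consists of the even-numbered agents and both endpoints.

Choose $\tilde Q\in V$ within $\eta$ of $Q$, and put $g=M\tilde Q$. The sum of the estimates is within $m(\eta+\xi)$ of $g$, so $g(x)\ge\max g-2m(\eta+\xi)$. By (4), $D_Rg(x)\ge-2m(\eta+\xi)$ for every $R$. Hence
$$\tilde Q(x)-\pi\tilde Q=Gg(x)\ge-2m(\eta+\xi).$$
Replacing $\tilde Q$ by $Q$ costs at most $2\eta$. ∎
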